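# How Fast Can Block Coordinate Descent Converge? Smooth Covers, Low-Treewidth Blocks, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On problems with sparse dependencies, block coordinate descent (BCD) can update very large blocks, such as induced forests, at low cost. We determine what such blocks are worth in the worst case. We consider a twice continuously differentiable, strongly convex function plus a separable convex term, with a parameter $\kappa$ bounding the ratio of off-diagonal coupling to strong convexity. We (i) show that for every dependency graph and every family of blocks, the number of exact block updates needed to halve the error is a "smooth covering number" of the graph, up to universal constants. A fixed sampling distribution attains this bound, and no selection rule beats it using updates that do not overshoot. We (ii) show that blocks of treewidth $k$ divide the effective value of $\kappa$ by $\Theta(k^2)$ on planar graphs, by $\Theta(k)$ on planar graphs with one extra vertex, and by $\Theta(k^{2/(d-1)})$ on $d$-dimensional lattices. We (iii) characterize the graph classes on which this gain is unbounded. Finally, we (iv) show that the same number gives the optimal worst-case entropy contraction of random-scan block Gibbs sampling for the corresponding log-concave distributions.

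**Keywords:** block coordinate descent, iteration complexity, lower bounds, treewidth, Gibbs sampling

## 1. Introduction

Block coordinate descent (BCD) minimizes a function by repeatedly optimizing over a subset of its variables. Much of its appeal is that these subsets can be adapted to the problem. Nutini, Laradji and Schmidt (2022) observed that if a block induces a forest in the dependency graph, then message passing computes its Newton update in linear time. Such a block can contain a constant fraction of the variables. They reported large empirical gains, and suggested that blocks of higher treewidth would give more.

The available theory does not say how large these gains can be. The rate of Nutini et al. is expressed through a Polyak–Łojasiewicz constant in a norm defined by a maximum over all blocks. Rates for randomized BCD either rely on blockwise Lipschitz constants (Nesterov, 2012), which ignore the benefit of solving a block exactly, or involve an average of inverse submatrices (Qu et al., 2016; Tu et al., 2017). Exact identities are known for one cyclic sweep on a given quadratic (Xu and Zikatanov, 2002) or composite quadratic (Park, 2026), and they leave a variational problem to be solved for each objective. None of these results answers the following question: *given a dependency graph and the blocks we can afford to update, how fast can BCD converge?*

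We answer this question in the worst case, up to universal constants.

- In Section 2 we define the smooth covering number $N(G,\mathcal B,\kappa)$ of a graph $G$ by a family of blocks $\mathcal B$. Here $\kappa$ bounds the ratio of off-diagonal coupling to strong convexity.
- In Section 3 we show that BCD with exact updates halves the error in $O(N)$ iterations on strongly convex composite problems. We also show that $\Omega(N)$ iterations are needed on a Laplacian quadratic, under every selection rule and every update that does not overshoot. The constants do not depend on the dimension, the degrees, or the blocks.
- In Section 4 we evaluate $N$ for blocks of treewidth $k$ on lattices and minor-closed classes, and characterize the classes on which increasing $k$ gives an unbounded gain. For the lattices and minor-closed classes, the upper bounds extend to smooth non-convex functions.
- In Section 5 we show that $N$ also governs block Gibbs sampling.

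The table below summarizes the results for blocks of treewidth at most $k$. For $\kappa\ge S$, reducing the error by a factor $\epsilon$ takes $\Theta((\kappa/S)\log(1/\epsilon))$ exact updates in the worst case, with constants depending on the class.

| Class of dependency graphs | Gain $S$ |
|---|---|
| $d$-dimensional lattices, $d\ge2$ | $k^{2/(d-1)}$ |
| Planar graphs, or any larger minor-closed class that excludes an apex graph | $k^2$ |
| Apex graphs (planar plus one vertex), or any larger proper minor-closed class | $k$ |

These results have three consequences for the design of BCD methods.

1. Label propagation problems are the hardest case. Non-quadratic losses, bound constraints and L1-regularization cost at most a universal constant.
2. On lattices, forest-structured blocks improve the worst case of red-black blocks by only a constant factor, however the forests are selected.
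3. A single variable coupled to all others, such as an intercept, can reduce the gain from $k^2$ to $k$.

Further related work is discussed in the sections where it is used.

## 2. Problem Setting and Smooth Covers

### 2.1 Problems with Sparse Dependencies

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. We consider minimizing
$$F(x)=f(x)+\sum_{i=1}^n g_i(x_i),$$
where $f$ is twice continuously differentiable on $\mathbb R^n$ and each $g_i$ is proper, convex and lower semi-continuous. We assume that there is a symmetric non-negative matrix $(L_{ij})$, which is zero on the diagonal and on non-edges, such that
$$|\nabla^2_{ij}f(x)|\le L_{ij}\qquad\text{for all $x$ and all } i\ne j. \tag{1}$$
We write $L$ for its spectral norm. Counting each edge once, we have for all $v$ that
$$\sum_{ij\in E}L_{ij}|v_iv_j|\le \tfrac L2\|v\|^2. \tag{2}$$

Let $\mathcal F(G,\kappa)$ be the set of such $F$ for which $\nabla^2f\succeq\mu I$ and $L\le\kappa\mu$ for some $\mu>0$. The diagonal of the Hessian need not be bounded.

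If $G$ has maximum degree $D$, we can take $\kappa$ to be $D$ times the usual condition number of $f$. Our hard instances will have usual condition number at most $1+2\kappa$. Thus the two measures are interchangeable on graphs of bounded degree.

### 2.2 Selection and Update Rules

Let $\mathcal B$ be any family of subsets of $V$ whose union is $V$. The blocks may overlap. Starting from $x^0\in\operatorname{dom}F$, iteration $t$ selects $b_t\in\mathcal B$ and sets $x^{t+1}=x^t+d^t$, with $d^t$ zero outside $b_t$. We write $x^*$ for the minimizer and $\Delta_t=F(x^t)-F(x^*)$.

An update is **exact** if it minimizes $F$ over the block. The **maximum improvement** rule selects the block whose exact update decreases $F$ the most. For differentiable $F$, an update **does not overshoot** if
$$\langle\nabla F(x^{t+1}),d^t\rangle\le0.$$
This includes exact updates and exact line-searches along any direction in the block. It also includes gradient updates with step-size $1/L_b$, where $L_b$ is a blockwise Lipschitz constant, and matrix updates based on an upper bound on the block Hessian. A lower bound needs some restriction of this kind, since arbitrary updates could copy the coordinates of $x^*$.

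### 2.3 The Smooth Covering Number

**Definition 1.** A $(p,\delta)$-*cover* is a random pair $(b,\theta)$, where $b\in\mathcal B$ and $\theta\in[0,1]^n$ is zero outside $b$, such that
$$\mathbb E\,\theta_i\ge p\quad(i\in V),\qquad \mathbb E(\theta_i-\theta_j)^2\le\delta\quad(ij\in E).$$
For $\kappa>0$, the *smooth covering number* $N=N(G,\mathcal B,\kappa)$ is the smallest value of $1/p$ for which a $(p,p/\kappa)$-cover exists.

The minimum is attained by compactness. Multiplying $\theta$ by $\min\{1,p/(\kappa\delta)\}$ shows that any $(p,\delta)$-cover gives
$$1\le N\le\max\{1/p,\ \kappa\delta/p^2\}. \tag{3}$$

Without the edge condition, $N$ would be the fractional covering number of $V$ by $\mathcal B$. For independent sets this is the fractional chromatic number. The edge condition asks that the weights fade out gradually near the boundary of a block. Similar conditions appear in the partitions of unity of domain decomposition (Toselli and Widlund, 2005) and in property A from coarse geometry (Yu, 2000).

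## 3. Convergence Rate for General Blocks

Splitting the error with a partition of unity is the standard way to analyze overlapping Schwarz methods, including for convex problems (Tai and Xu, 2002). Here we must do this on an arbitrary graph, with only mean-square control of the weights, and lose no more than a constant.

### 3.1 Moving Coordinates by Different Amounts

Our first lemma concerns a path along which each coordinate is stopped at its own time. It is a nonlinear analogue of the IMS localization formula for Schrödinger operators (Cycon et al., 1987), and it does not use convexity.

**Lemma 2.** *Assume (1). Let $\gamma:[0,1]\to\mathbb R^n$ be continuously differentiable and let $\theta\in[0,1]^n$. Set $z_i=\gamma_i(\theta_i)$ and $a_i(s)=\nabla_if(\gamma(s))\gamma_i'(s)$. Then*
$$f(z)-f(\gamma(0))\le\sum_i\int_0^{\theta_i}a_i+\sum_{ij\in E}L_{ij}\Big(\int_{I_{ij}}|\gamma_i'|\Big)\Big(\int_{I_{ij}}|\gamma_j'|\Big),$$
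*where $I_{ij}$ is the open interval between $\theta_i$ and $\theta_j$.*

**Proof.** Let $z_i(s)=\gamma_i(\min\{s,\theta_i\})$. The chain rule gives
$$f(z)-f(\gamma(0))-\sum_i\int_0^{\theta_i}a_i=\sum_i\int_0^{\theta_i}\big[\nabla_if(z(s))-\nabla_if(\gamma(s))\big]\gamma_i'(s)\,ds. \tag{4}$$
For $s<\theta_i$, the points $z(s)$ and $\gamma(s)$ differ only in coordinates $j$ with $\theta_j<s$. For these $j$ we have $s\in I_{ij}$ and $|z_j(s)-\gamma_j(s)|\le\int_{I_{ij}}|\gamma_j'|$. We now apply (1). Each edge contributes only through its endpoint with the larger stopping time. ∎

### 3.2 Convexity Along Blocks

The functions $a_i$ need not be increasing, even when $f$ is convex and the path is straight. To use convexity we first regularize the cover. The next lemma is proved in Appendix A.

**Lemma 3.** *Given a $(p,\delta)$-cover, there is a random pair $(b,\eta)$ with the same distribution of $b$, where $\eta\in[0,1/2]^n$ is zero outside $b$, and $\mathbb E\,\eta_i=p/(4\pi)$ for every $i$. Moreover, with $W_i(s)=\mathbb E\min\{\eta_i,s\}$, every edge satisfies*
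$$\mathbb E(\eta_i-\eta_j)^2\le7\delta,\qquad\int_0^1\big(\sqrt{W_i}-\sqrt{W_j}\big)^2ds\le8\delta.$$

The main step is to show that the inequality defining convexity survives when we move only one block. We use $\circ$ for the element-wise product.

**Proposition 4.** *There are a number $q\ge1/(8000N)$ and a random pair $(b,\eta)$, depending only on $(G,\mathcal B,\kappa)$, with the following properties. We have $b\in\mathcal B$, the vector $\eta\in[0,1/2]^n$ is zero outside $b$, and $\mathbb E\,\eta_i=q$ for all $i$. For every $F\in\mathcal F(G,\kappa)$ and all $x,y\in\operatorname{dom}F$,*
$$\mathbb E\,F\big(x+\eta\circ(y-x)\big)\le(1-q)F(x)+qF(y). \tag{5}$$

**Proof.** Multiply an optimal cover by $\lambda=1/(184\pi)$ and apply Lemma 3. This gives
$$q=\frac{\lambda}{4\pi N}\ge\frac1{8000N},\qquad \kappa\delta=\frac{\lambda^2}{N}=\frac q{46}.$$
Each $g_i$ satisfies (5) by convexity, so it suffices to treat $f$.

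Let $e=y-x$ and $\gamma(s)=x+se$. Define $Y_i(s)=W_i(s)-qs$. Then $Y_i(0)=Y_i(1)=0$ and $Y_i'(s)=\mathbb P(\eta_i>s)-q$ almost everywhere. Lemma 2, inequality (2) and integration by parts give
$$\mathbb E f(x+\eta\circ e)-f(x)\le q\big(f(y)-f(x)\big)-\int_0^1\sum_iY_ia_i'\,ds+\frac{7\delta L}{2}\|e\|^2. \tag{6}$$

The function $W_i$ is concave, with $W_i(0)=0$ and $W_i(1/2)=q$. Hence $Y_i\ge W_i/2$ on $[0,1/2]$. On $[1/2,1]$ all the $Y_i$ equal $q(1-s)$. Since $Y_i-Y_j=W_i-W_j$, every edge satisfies
$$\int_0^1\big(\sqrt{Y_i}-\sqrt{Y_j}\big)^2ds\le2\int_0^1\big(\sqrt{W_i}-\sqrt{W_j}\big)^2ds\le16\delta.$$
We also have $\int_0^1Y_i\,ds=\frac12\mathbb E[\eta_i(1-\eta_i)]\ge q/4$.

Fix $s$, and let $H=\nabla^2f(\gamma(s))$ and $v_i=\sqrt{Y_i(s)}\,e_i$. Since $a_i'=\sum_jH_{ij}e_ie_j$, symmetry of $H$ gives
$$\sum_iY_ia_i'=v^THv+\sum_{ij\in E}H_{ij}e_ie_j\big(\sqrt{Y_i}-\sqrt{Y_j}\big)^2.$$
Integrating, and using $H\succeq\mu I$ together with (1) and (2), we obtain
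$$\int_0^1\sum_iY_ia_i'\,ds\ge\Big(\frac{\mu q}4-8\delta L\Big)\|e\|^2.$$
The last two terms of (6) therefore sum to at most $(\frac{23}2\delta L-\frac14\mu q)\|e\|^2$. This is non-positive because $\delta L\le\delta\kappa\mu=\mu q/46$. ∎

### 3.3 Convergence Rate

**Theorem 5.** *For every $G$, $\mathcal B$ and $\kappa>0$ there is a distribution on $\mathcal B$ such that BCD with independent samples from it and exact updates satisfies*
$$\mathbb E\,\Delta_t\le\Big(1-\frac1{8000N}\Big)^t\Delta_0$$
*for every $F\in\mathcal F(G,\kappa)$. The maximum improvement rule satisfies the same bound deterministically.*

**Proof.** Apply (5) with $x=x^t$ and $y=x^*$. The point $x^t+\eta\circ(x^*-x^t)$ differs from $x^t$ only on $b$, so the exact update on $b$ is at least as good. The best block is at least as good as the average. ∎

The algorithm samples only $b$. The weights $\eta$ appear only in the analysis.

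### 3.4 A Matching Lower Bound

For edge weights $w\ge0$, let $\Lambda_w$ be the Laplacian, so that $y^T\Lambda_wy=\sum_{ij\in E}w_{ij}(y_i-y_j)^2$. Our hard instances are quadratics with Hessian
$$A=\kappa\Lambda_w+\operatorname{diag}(\nu),\qquad \nu_i>0,\quad\nu_i\ge\textstyle\sum_jw_{ij}. \tag{7}$$
In the variables $\sqrt{\nu_i}\,x_i$ the Hessian has eigenvalues in $[1,1+2\kappa]$, and (1) holds with $L\le\kappa$. Diagonal rescaling preserves exact updates and updates that do not overshoot. We can therefore treat these quadratics as members of $\mathcal F(G,\kappa)$.

Each submatrix $A_{bb}$ is strictly diagonally dominant with non-positive off-diagonal entries. Thus $A_{bb}^{-1}$ is entry-wise non-negative, which we call the maximum principle.

**Theorem 6.** *For every $G$, $\mathcal B$ and $\kappa>0$ there are a quadratic in $\mathcal F(G,\kappa)$ and a starting point for which every sequence of blocks, with any updates that do not overshoot, satisfies*
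$$\Delta_t\ge\Big(1-\frac{128\,t}N\Big)\Delta_0.$$

**Proof.** Let $p=1/N$, and let $K$ be the set of vectors in $[0,1]^n$ supported in some block. Consider the convex hull of the points
$$\big((\theta_i)_{i\in V},\ (\kappa(\theta_i-\theta_j)^2)_{ij\in E}\big),\qquad\theta\in K.$$
This set is compact. Since there is no $(2p,2p/\kappa)$-cover, it is disjoint from $\{(u,v):u_i\ge2p,\ v_{ij}\le2p\}$. Strict separation gives vectors $\sigma\ge0$ and $w\ge0$ with
$$\sigma^T\theta-\kappa\,\theta^T\Lambda_w\theta<2p\,(\|\sigma\|_1-\|w\|_1)\qquad(\theta\in K).$$
Taking $\theta=0$ shows that $\|w\|_1<\|\sigma\|_1$. We normalize so that $\|\sigma\|_1=1$, and the right side is then at most $2p$.

Let $\nu_i=\sigma_i+\sum_jw_{ij}+1/n$ and define $A$ by (7). We take $F(x)=\frac12x^TAx-\sigma^Tx$ and $x^0=0$. Since $\mathbf 1^TA\mathbf 1=\sum_i\nu_i\le4$,
$$\Delta_0=\tfrac12\sigma^TA^{-1}\sigma\ge\frac{(\sigma^T\mathbf 1)^2}{2\cdot\mathbf 1^TA\mathbf 1}\ge\frac18.$$

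For a block $b$, let $y$ equal $A_{bb}^{-1}\sigma_b$ on $b$ and zero elsewhere. Since $0\le\sigma_b\le A_{bb}\mathbf 1$, the maximum principle gives $y\in K$. Also $\sigma^Ty=y^TAy\ge\kappa\,y^T\Lambda_wy$. The separating inequality at $\theta=y/2$ therefore gives $\sigma^Ty\le8p$. By Cauchy–Schwarz,
$$(\sigma^Td)^2\le8p\;d^TAd\qquad\text{for every $d$ supported in a block.}$$

An update that does not overshoot decreases $F$ by at least $\frac12d^TAd$. Hence
$$\tfrac12\sum_{s<t}(d^s)^TAd^s\le-F(x^t)\le\sigma^Tx^t.$$
Combining the last two displays gives $\sigma^Tx^t=\sum_{s<t}\sigma^Td^s\le(16pt\,\sigma^Tx^t)^{1/2}$. Thus
$$\Delta_0-\Delta_t\le\sigma^Tx^t\le16t/N, \tag{8}$$
and the result follows from $\Delta_0\ge1/8$. ∎

By Theorems 5 and 6, the worst-case number of exact updates needed to halve the error under the best selection rule lies between $N/256$ and $8000N$. The lower bound holds even for rules that know $x^*$ and plan the whole sequence of blocks in advance.

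## 4. Forest-Structured and Low-Treewidth Blocks

For $k\ge1$, let $\mathcal B_k$ be the family of sets that induce a subgraph of treewidth at most $k$. The forest-structured blocks of Nutini et al. (2022) form $\mathcal B_1$. For a class of graphs $\mathcal G$ we write
$$N_k(\kappa)=\sup_{G\in\mathcal G}N(G,\mathcal B_k,\kappa).$$

Several upper bounds are known for related methods. For positive-definite linear systems on graphs, Shin et al. (2020) show that the contraction factor of a Schwarz method decays exponentially with the overlap. Ding et al. (2025) analyze a Jacobi-type message-passing method on a fixed partition into trees. For elliptic problems on meshes, a gain that is quadratic in the width of generously overlapping subdomains is classical (Toselli and Widlund, 2005). Our bounds cover composite objectives and graphs with no geometry, and they are matched by lower bounds against all blocks of treewidth $k$.

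A graph is *apex* if deleting at most one vertex makes it planar. We consider three kinds of classes, each with its own gain $S$:

- **(a)** The lattices $\{1,\dots,m\}^d$ for a fixed $d\ge2$, with $S=k^{2/(d-1)}$.
- **(b)** Minor-closed classes containing all planar graphs but not all apex graphs, with $S=k^2$.
- **(c)** Minor-closed classes containing all apex graphs but not all graphs, with $S=k$.

The other minor-closed classes are degenerate. A class that excludes a planar graph has bounded treewidth (Robertson and Seymour, 1986), so $N_k=1$ for large $k$. For the class of all graphs $N_k=\infty$, because a clique on $n$ vertices has $N\ge n/(k+1)$.

### 4.1 Constructing the Covers

We use two results from structural graph theory. In both, $c$ depends only on the class.

- If a minor-closed class excludes an apex graph, then each of its graphs has a layering $\ell:V\to\mathbb Z$, with $|\ell_i-\ell_j|\le1$ on edges, in which any $r$ consecutive layers induce treewidth at most $cr$ (Dujmović et al., 2017).
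- In a proper minor-closed class, for each $r\ge2$ the vertices of each graph can be partitioned into $r$ sets, any $r-1$ of which induce treewidth at most $cr$ (Demaine et al., 2005).

Our construction smooths the shifting technique of Baker (1994).

**Lemma 7.** *For a class of kind (a), (b) or (c) there are constants $p,C>0$ with the following property. For each of its graphs and each $k\ge1$, there is a random $\theta\in[0,1]^n$ with support in $\mathcal B_k$ such that*
$$\mathbb P(\theta_i=1)\ge p,\qquad\mathbb E\big[\,|\theta_i-\theta_j|\,\mathbf 1\{s\in I_{ij}\}\big]\le\delta:=C/S \tag{9}$$
*for all vertices, all edges and all $s\in(0,1)$. In particular, $\theta$ gives a $(p,\delta)$-cover.*

**Proof.** The last claim follows by integrating (9) over $s$. For an integer $r\ge8$, define
$$\phi(z)=\min\Big\{1,\ \tfrac8r\big(\operatorname{dist}(z,r\mathbb Z)-\tfrac12\big)_+\Big\}.$$

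For kind (b), take $\theta_i=\phi(\ell_i+\tau)$ with $\tau$ uniform on $[0,r)$. Among any $r$ consecutive layers, one has weight zero. Thus the support has treewidth at most $cr$. We have $\mathbb P(\theta_i=1)=\frac34-\frac1r\ge\frac12$, and $|\theta_i-\theta_j|\le8/r$ on edges. The event $s\in I_{ij}$ requires $\ell_i+\tau$ to be within distance one of a solution of $\phi(z)=s$. There are two solutions per period, so this event has probability at most $4/r$. The expectation in (9) is therefore at most $32/r^2$.

For kind (a), take $\theta_i=\min_{1\le a\le d}\phi(i_a+\tau_a)$ with independent shifts $\tau_a$. Each component of the support lies in a box of side $r$, which has treewidth at most $r^{d-1}$. We have $\mathbb P(\theta_i=1)\ge2^{-d}$. For an edge in direction $a$, the interval $I_{ij}$ is contained in the interval between $\phi(i_a+\tau_a)$ and $\phi(j_a+\tau_a)$. So the bound $32/r^2$ still holds.

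For kind (c), delete one of the $r$ sets uniformly at random and let $\theta$ be the indicator of what remains. Then $\mathbb P(\theta_i=1)\ge\frac12$, and the expectation in (9) is at most $2/r$.

In each case we take the largest $r$ that the treewidth bound allows. This works once $k$ exceeds a constant. For smaller $k$ we use the indicator of a uniformly random class of a proper colouring. Boundedly many colours suffice, since lattices are bipartite and the other graphs split into two parts of bounded treewidth. ∎

### 4.2 Lower Bounds from Exit Times

The next lemma gives a lower bound at every accuracy. Its hypothesis says that a random walk with jump rates $w_{ij}/\sigma_i$, started from its stationary distribution $\sigma$, leaves every block in expected time at most $R$.

**Lemma 8.** *Let $G$ be connected, let $\sigma>0$ be a probability vector, and let $w>0$ be edge weights with $\sum_jw_{ij}\le\sigma_i$. Suppose that*
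$$(\sigma^Ty)^2\le R\;y^T\Lambda_wy\qquad\text{for every $y$ supported in a block.} \tag{10}$$
*Then $N\ge\kappa/R$. Moreover, for some quadratic in $\mathcal F(G,\kappa)$ and some starting point, every sequence of exact updates satisfies $\Delta_t\ge e^{-4Rt/\kappa}\Delta_0$.*

**Proof.** A $(p,p/\kappa)$-cover satisfies $p^2\le\mathbb E(\sigma^T\theta)^2\le Rp/\kappa$, which is the first claim.

For the second, take $\nu=\sigma$ in (7), with $F(x)=\frac12x^TAx$ and $x^0=\mathbf 1$. Starting from $h^0=0$, let $h^t$ be the iterates of exact BCD with the same blocks on
$$Q(h)=\tfrac\kappa2h^T\Lambda_wh-\sigma^Th.$$
These are well defined because $G$ is connected and (10) rules out the block $V$. A step $d$ decreases $Q$ by $\frac\kappa2d^T\Lambda_wd$, and $-Q(h^t)\le\sigma^Th^t$. As in the proof of Theorem 6, inequality (10) gives $\sigma^Th^t\le(2Rt\,\sigma^Th^t/\kappa)^{1/2}$. Hence $\sigma^Th^t\le2Rt/\kappa$.

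We claim that $x^t_i\ge\exp(-h_i^t)$ for all $i$, which holds at $t=0$. Assume it holds at $t$, and write $h=h^{t+1}$ and $z_i=\exp(-h_i)$. Convexity of the exponential gives $z_i-z_j\le z_i(h_j-h_i)$. For $i\in b_t$ we have $\kappa(\Lambda_wh)_i=\sigma_i$, and so
$$(Az)_i\le z_i\big(\sigma_i-\kappa(\Lambda_wh)_i\big)=0=(Ax^{t+1})_i.$$
Outside $b_t$ we have $z\le x^{t+1}$ by induction. The maximum principle then gives $z\le x^{t+1}$ everywhere, proving the claim.

Finally, $2\Delta_0=1$, and Jensen's inequality gives $2\Delta_t\ge\sum_i\sigma_i(x^t_i)^2\ge\exp(-2\sigma^Th^t)$. ∎

To verify (10) we combine small separators with random paths, in the manner of Diaconis and Stroock (1991).

**Lemma 9.** *Let $m^{d-1}\ge4d(k+1)$, and let $b$ induce treewidth at most $k$ in the lattice $\{1,\dots,m\}^d$. Then at least $m^{d-1}/(4d)$ vertices lie outside $b$, and every $y$ supported in $b$ satisfies*
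$$\sum_iy_i^2\le16\,d\,m^2\sum_{ij\in E}(y_i-y_j)^2.$$

**Proof.** Choose independent uniform vertices $u$ and $v$. Join them by the shortest path that corrects the coordinates in order. This path has at most $dm$ edges. It uses a given edge with probability at most $m^{1-d}$, and a given vertex with probability at most $dm^{1-d}$.

By the treewidth bound, there is a set $X$ of at most $k+1$ vertices such that each component of $b\setminus X$ has at most $|b|/2$ vertices. If the path stays in $b$, then either it meets $X$ or its ends lie in one component. This has probability at most $\frac14+\frac12$. So the event $\mathcal E$ that the path contains a vertex outside $b$ has probability at least $\frac14$. A union bound now gives the first claim.

Let $J(u,v)$ be the sum of $|y_i-y_j|$ over the edges of the path. Then
$$\mathbb E\,J(u,v)^2\le d\,m^{2-d}\sum_{ij\in E}(y_i-y_j)^2.$$
Let $u'$ be a third independent uniform vertex. On $\mathcal E$ we have $|y_{u'}|\le J(u',u)+J(u,v)$. Since $u'$ is independent of $\mathcal E$, we get $\frac14m^{-d}\sum_iy_i^2\le4\,\mathbb E\,J(u,v)^2$. ∎

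### 4.3 Convergence Rates for Lattices and Minor-Closed Classes

**Theorem 10.** *Let $\mathcal G$ be of kind (a), (b) or (c). For all $k\ge1$ and $\kappa>0$,*
$$N_k(\kappa)=\Theta(1+\kappa/S).$$
*For $\kappa\ge S$ and $0<\epsilon\le1/2$, the worst-case number of exact updates needed to reach $\Delta_t\le\epsilon\Delta_0$ under the best selection rule is $\Theta((\kappa/S)\log(1/\epsilon))$. The constants depend only on $\mathcal G$.*

**Proof.** The upper bounds follow from Lemma 7, inequality (3) and Theorem 5. For the lower bounds, by Lemma 8 it suffices to find a graph in $\mathcal G$ satisfying (10) with $R=O(S)$.

For kind (a), take the smallest $m$ allowed in Lemma 9, with $\sigma_i=m^{-d}$ and $w_{ij}=m^{-d}/(2d)$. Since $(\sigma^Ty)^2\le m^{-d}\sum_iy_i^2$, we can take $R=32d^2m^2$. The case $d=2$ also settles kind (b).

For kind (c), take the two-dimensional lattice with $m=8(k+1)$ and join a new vertex $a$ to all of its vertices. Set $\sigma_a=1/2$. For lattice vertices and lattice edges, set
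$$\sigma_i=\frac1{2m^2},\qquad w_{ai}=\frac1{4m^2},\qquad w_{ij}=\frac1{16m^2}.$$
Let $y$ be supported in a block, and let $Z=m^{-2}\sum_i(y_i-y_a)^2$, so that $Z\le4\,y^T\Lambda_wy$. By Lemma 9, $y$ vanishes on at least $m/8$ lattice vertices. Hence $y_a^2\le8mZ$, and
$$(\sigma^Ty)^2\le\big(|y_a|+\tfrac12\sqrt Z\big)^2\le17mZ.$$
Thus we can take $R=68m$. ∎

The graphs of kinds (b) and (c) can have unbounded degree. Appendix B shows that the iteration bounds nevertheless also hold in terms of the usual condition number.

### 4.4 When Does Higher Treewidth Help?

A class is *fractionally treewidth-fragile* (Dvořák, 2016) if for every $\epsilon>0$ there is a $k$ such that each graph in the class has a random $b\in\mathcal B_k$ that misses each vertex with probability at most $\epsilon$. This notion is widely used in approximation algorithms. It turns out to be exactly the condition under which low-treewidth blocks give an unbounded gain.

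**Theorem 11.** *Let $\mathcal G$ be any class of graphs. If $\mathcal G$ is fractionally treewidth-fragile, then for every $\kappa$ there is a $k$ with $N_k(\kappa)\le2$. Otherwise there is a $c>0$ such that $N_k(\kappa)\ge c\kappa$ for all $k$ and all $\kappa$.*

**Proof.** If the class is fragile, take $\epsilon=\min\{1/2,1/(4\kappa)\}$. The indicator of $b$ is then a $(1/2,1/(2\kappa))$-cover.

For the second claim, suppose that for every $\alpha>0$ there are $k=k(\alpha)$ and $\kappa$ with $N_k(\kappa)\le\alpha^2\kappa$. We show that $\mathcal G$ is fragile. Each $G\in\mathcal G$ has a $(p,\delta)$-cover with $\delta=p/\kappa\le\alpha^2p^2$.

We round this cover as in Kleinberg and Tardos (2002). Draw independent copies of $(\theta,\xi)$, with $\xi$ uniform on $(0,1)$ and independent of $\theta$. Assign vertex $i$ to the first draw with $\theta_i^2>\xi$. This partitions $V$ into sets of treewidth at most $k$. With $M=\max\{\theta_i,\theta_j\}$, an edge $ij$ is cut with probability
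$$\frac{\mathbb E|\theta_i^2-\theta_j^2|}{\mathbb E M^2}\le\frac{2\sqrt\delta}{(\mathbb EM^2)^{1/2}}\le\frac{2\sqrt\delta}p\le2\alpha.$$

It remains to pass from cutting edges to deleting vertices (compare Romero et al., 2023). Let $k_0=k(1/4)$. In any subgraph of $G$, some partition keeps at least half of the edges, and the kept edges form a graph of treewidth at most $k_0$. So every subgraph has average degree at most $4k_0$, and $G$ has an orientation with out-degrees at most $4k_0$.

Now take the partition for an arbitrary $\alpha$ and delete the tail of every cut edge. The remaining graph has treewidth at most $k(\alpha)$. Each vertex is deleted with probability at most $8k_0\alpha$, which can be made arbitrarily small. ∎

Fragile classes have balanced separators of sublinear size. Thus, on a family of expanders, the worst-case gain is bounded by a constant that does not grow with $k$.

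### 4.5 Convergence Rate with Non-Convex Functions

Applying Lemma 2 along a curved path gives another meaning to $S$. Up to constants, one block update makes as much progress as running gradient flow for time $S/L$.

**Theorem 12.** *Let $G$ belong to a class of kind (a), (b) or (c). Let $b$ be the support of the vector $\theta$ in Lemma 7, with $p$ and $\delta$ as given there. Let $f$ be twice continuously differentiable, bounded below with infimum $f^*$, and satisfy (1) with $L>0$. Let $\xi'=-\nabla f(\xi)$ with $\xi(0)=x$, and let $T=p/(\delta L)=\Theta(S/L)$. If $x^+$ is a global minimizer of $f$ over block $b$ from $x$, then*
$$\mathbb E\big[f(x)-f(x^+)\big]\ge\tfrac p2\big[f(x)-f(\xi(T))\big].$$
*If in addition $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$ everywhere and $L\le\kappa\mu$, then $O((1+\kappa/S)\log(1/\epsilon))$ such updates reduce the expected error by a factor $\epsilon\le1/2$.*

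**Proof.** The flow exists for all times because $\int\|\xi'\|^2\le f(x)-f^*$. Apply Lemma 2 with $\gamma(s)=\xi(Ts)$, so that $a_i=-(\gamma_i')^2/T$. Let $c_i^2=\int_0^1(\gamma_i')^2$, and note that $\sum_ic_i^2=T[f(x)-f(\xi(T))]$. By (9) and Cauchy–Schwarz,
$$\mathbb E\int_0^{\theta_i}a_i\le-\frac{p\,c_i^2}T,\qquad\mathbb E\Big(\int_{I_{ij}}|\gamma_i'|\Big)^2\le\delta c_i^2.$$
By Cauchy–Schwarz and (2), the expected decrease is at least $(p/T-\delta L/2)\sum_ic_i^2$. This is the first claim.

Under the Polyak–Łojasiewicz inequality, $f(\xi(T))-f^*\le e^{-2\mu T}(f(x)-f^*)$. Each update therefore removes an expected fraction at least $\frac p2(1-e^{-2\mu T})$ of the error. ∎

## 5. Block Gibbs Sampling

The sampling analogue of an exact update resamples a block from its conditional distribution under $\rho^*\propto e^{-F}$. We write $\rho K_b$ for the result of applying this update to a distribution $\rho$.

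Ascolani et al. (2024) prove entropy contraction for strongly log-concave targets with disjoint blocks, at a rate inversely proportional to the condition number and the number of blocks. Caputo and Salez (2024) treat overlapping blocks for Gaussian targets. Proposition 4 lets us treat overlapping blocks and non-Gaussian targets together. We borrow from Ascolani et al. the idea of comparing the Gibbs update with a partial transport map.

**Theorem 13.** *Let $b$ have the distribution in Proposition 4. For every $F\in\mathcal F(G,\kappa)$ whose domain has non-empty interior, and every distribution $\rho$,*
$$\mathbb E_b\,\mathrm{KL}(\rho K_b\,\|\,\rho^*)\le\Big(1-\frac1{8000N}\Big)\mathrm{KL}(\rho\,\|\,\rho^*).$$
*Conversely, for some Gaussian target in this class and some initial distribution, every scan whose blocks are chosen independently of the chain needs at least $N/256$ steps to halve the divergence.*

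**Proof.** Assume the divergence is finite, and identify distributions with their densities. We use two standard facts.

- There is a monotone map $T$ pushing $\rho$ to $\rho^*$. At $\rho$-almost every $x$ it has a symmetric positive-definite derivative $M(x)$, with $\rho(x)=\rho^*(T(x))\det M(x)$ (McCann, 1997).
- The change-of-variables formula holds for a map that is injective, and approximately differentiable with non-singular derivative, on a set of full $\rho$-measure (Ambrosio et al., 2008, Lemma 5.5.3).

Fix $(b,\eta)$ and define $T_\eta(x)=x+\eta\circ(T(x)-x)$. This map is injective. Indeed, suppose that $T_\eta(x)=T_\eta(x')$, and put $u=x-x'$ and $v=T(x)-T(x')$. Then $u_i=-\eta_iv_i/(1-\eta_i)$, so $u_iv_i<0$ whenever $u_i\ne0$. Monotonicity gives $u^Tv\ge0$, which forces $u=0$.

The derivative of $T_\eta$ is $J=I+\operatorname{diag}(\eta)(M-I)$. By multilinearity in the rows, $\det J=\mathbb E_X\det M_{XX}$, where the set $X$ contains each $i$ independently with probability $\eta_i$. For unit vectors $v$, Jensen's inequality gives $\log(v^TMv)\ge v^T(\log M)v$. Summing over an eigenbasis of $M_{XX}$ gives $\log\det M_{XX}\ge\sum_{i\in X}(\log M)_{ii}$. Hence
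$$\log\det J\ge\sum_i\eta_i(\log M)_{ii},\qquad\text{so}\qquad\mathbb E_\eta\log\det J\ge q\log\det M.$$

Let $\rho_\eta$ be the image of $\rho$ under $T_\eta$, so that $\rho_\eta(T_\eta(x))=\rho(x)/\det J$. By (5), for $\rho$-almost every $x$,
$$\begin{aligned}\mathbb E_\eta\log\frac{\rho_\eta}{\rho^*}\big(T_\eta(x)\big)&\le\log\rho(x)-q\log\det M-(1-q)\log\rho^*(x)-q\log\rho^*(T(x))\\&=(1-q)\log\frac{\rho}{\rho^*}(x).\end{aligned}$$
We integrate against $\rho$. For each $\eta$, the negative part of the log-ratio on the left has integral at most one, so Fubini's theorem applies. This gives $\mathbb E_\eta\mathrm{KL}(\rho_\eta\|\rho^*)\le(1-q)\mathrm{KL}(\rho\|\rho^*)$.

The distributions $\rho_\eta$ and $\rho$ have the same marginal outside $b$. By the chain rule, $\rho K_b$ has the smallest divergence among all distributions with that marginal. This proves the first claim.

For the converse, take $F$ from Theorem 6 and start from $\mathcal N(0,A^{-1})$, whose divergence is $\Delta_0$. Given the blocks, the mean of the chain follows BCD with exact updates. By (8), the mean $m_t$ after $t$ steps satisfies $\sigma^Tm_t\le16t/N$. Any distribution with mean $m_t$ has divergence from this Gaussian target at least
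$$F(m_t)-F(x^*)\ge\Delta_0-16t/N\ge(1-128t/N)\Delta_0.\qquad∎$$

By convexity of the divergence, the first inequality can be iterated. For example, on planar graphs the Gibbs sampler with blocks of treewidth $k$ halves the divergence in $O(1+\kappa/k^2)$ steps, independently of the dimension.

## 6. Discussion

We have counted iterations, and these must be weighed against their cost. For a quadratic objective, a block of treewidth $k$ with a known tree decomposition can be updated in $O(nk^2)$ operations. On planar graphs the gain matches this cost, while on apex graphs and three-dimensional lattices it does not. For other objectives the block problem usually has to be solved iteratively. Theorem 5 remains valid, with a proportionally smaller rate, for any update that achieves a fixed fraction of the exact decrease.

Our results concern the worst case, and we have not optimized the constants. On a particular objective, greedy selection can be much faster than a distribution that depends only on the graph. We have also not shown that the Gauss–Southwell rule attains the optimal rate, since a large gradient norm does not guarantee that a block has a good shape.

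Finally, the lower bounds exclude over-relaxation and momentum. It would be interesting to know whether the smooth covering number also gives lower bounds for methods that combine exact block solves with these techniques.

## Appendix A. Regularizing a Cover

In this section we prove Lemma 3. All bounds refer to a fixed edge $ij$.

**Trimming.** Let $T_i(t)=\mathbb E(\theta_i-t)_+$. For $0<m\le\mathbb E\theta_i$ there is a unique $t_i(m)\ge0$ with $T_i(t_i(m))=m$. Put $X_i=(\theta_i-t_i(m))_+$. Since the positive part is non-decreasing and 1-Lipschitz,
$$(X_i-X_j)^2\le(X_i-X_j)\big(\theta_i-\theta_j-t_i(m)+t_j(m)\big).$$
The thresholds disappear in expectation, because $\mathbb EX_i=\mathbb EX_j$. By Cauchy–Schwarz,
$$\mathbb E(X_i-X_j)^2\le\mathbb E(\theta_i-\theta_j)^2\le\delta. \tag{11}$$
After trimming once with $m=p$, we may assume that $\mathbb E\theta_i=p$ for all $i$. From now on $T_i$ and $t_i$ refer to this trimmed vector.

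**Random trimming and stretching.** Let $M$ be uniform on $(0,p)$, and let $U$ have density $\frac4\pi(1+u^2)^{-2}$ on $(0,\infty)$. We take $M$, $U$ and $(b,\theta)$ to be independent. Direct integration gives
$$\mathbb EU^2=1,\qquad\mathbb E\big[U\,\mathbf 1\{U<u\}\big]=\frac2\pi\cdot\frac{u^2}{1+u^2}.$$
Define
$$\zeta_i=\min\big\{1,\ U\,(\theta_i-t_i(M))_+\big\}.$$
By (11) we have $\mathbb E(\zeta_i-\zeta_j)^2\le\delta$.

Let $P_i(t)=\mathbb P(\theta_i>t)$ for $t\in[0,1]$, so that $T_i(t)=\int_t^1P_i$. The threshold $t_i(M)$ has density $P_i/p$. For $0<s\le1$,
$$\min\{U(\theta_i-t)_+,\,s\}=U\int\mathbf 1\{t<v<t+s/U\}\,\mathbf 1\{\theta_i>v\}\,dv.$$
Taking expectations and symmetrizing in $t$ and $v$ gives
$$\mathbb E\min\{\zeta_i,s\}=[P_i]_s^2,\qquad\text{where}\quad[P]_s^2:=\frac1{\pi p}\int_0^1\!\!\int_0^1\frac{s^2\,P(t)P(v)}{s^2+(t-v)^2}\,dt\,dv. \tag{12}$$
The kernel has the representation
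$$\frac{s^2}{s^2+r^2}=\frac s2\int_{\mathbb R}e^{-s|\omega|}e^{\mathrm i\omega r}\,d\omega.$$
It follows that $[\cdot]_s$ is a seminorm for every $s>0$, and that $[P]_s^2\ge s[P]_1^2$ for $s\le1$.

Let $D=P_i-P_j$, which has integral zero. We can therefore subtract one from the kernel when computing $[D]_s^2$. Using $\int_0^\infty r^2/(s^2+r^2)\,ds=\pi|r|/2$, we get
$$\int_0^\infty[D]_s^2\,ds=-\frac1{2p}\iint D(t)D(v)\,|t-v|\,dt\,dv=\frac1p\int_0^1\big(T_i(r)-T_j(r)\big)^2dr.$$
The second equality follows from $|t-v|=\int_0^1(\mathbf 1\{t>r\}-\mathbf 1\{v>r\})^2dr$.

The difference $(\theta_i-r)_+-(\theta_j-r)_+$ vanishes unless $\max\{\theta_i,\theta_j\}>r$. By Cauchy–Schwarz, $(T_i-T_j)^2\le\delta(P_i+P_j)$. We conclude that
$$\int_0^1[D]_s^2\,ds\le2\delta,\qquad[D]_1^2\le4\delta. \tag{13}$$

**Equalizing the means.** Let $m_i=\mathbb E\zeta_i=[P_i]_1^2$. For $s=1$ the kernel in (12) is at least $1/2$ on the unit square, so $m_i\ge p/(2\pi)$. Set
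$$q=\frac p{4\pi},\qquad\beta_i=\frac q{m_i}\le\frac12,\qquad\eta_i=\beta_i\zeta_i.$$
Then $\eta$ has the required support, range and means. By (13),
$$\big|\sqrt{\beta_i}-\sqrt{\beta_j}\big|\sqrt{m_j}=\sqrt{\beta_i}\,\big|\sqrt{m_i}-\sqrt{m_j}\big|\le\sqrt{\beta_i}\,[D]_1\le\sqrt{2\delta}. \tag{14}$$
Since $\mathbb E\zeta_j^2\le m_j$ and $\sqrt{\beta_i}+\sqrt{\beta_j}\le\sqrt2$,
$$\big(\mathbb E(\eta_i-\eta_j)^2\big)^{1/2}\le\beta_i\sqrt\delta+|\beta_i-\beta_j|\sqrt{m_j}\le\tfrac52\sqrt\delta.$$
This proves the first bound of the lemma.

For the second, let $\widetilde W(s)=\mathbb E\min\{\beta_i\zeta_j,s\}$. By (12) and the triangle inequality,
$$\Big|\sqrt{W_i(s)}-\sqrt{\widetilde W(s)}\Big|\le\sqrt{\beta_i}\;[D]_{\min\{s/\beta_i,\,1\}}.$$
By (13), the square of the right side has integral at most $4\beta_i\delta\le2\delta$ over $[0,1]$.

We also have the pointwise bound
$$\Big|\sqrt{\min\{\beta_i\zeta_j,s\}}-\sqrt{\min\{\beta_j\zeta_j,s\}}\Big|\le\big|\sqrt{\beta_i}-\sqrt{\beta_j}\big|\sqrt{\zeta_j}.$$
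The triangle inequality in $L^2$ and (14) then give $|\widetilde W(s)^{1/2}-W_j(s)^{1/2}|\le\sqrt{2\delta}$ for every $s$. Adding the two contributions yields $\int_0^1(\sqrt{W_i}-\sqrt{W_j})^2ds\le8\delta$. ∎

## Appendix B. Rates in Terms of the Usual Condition Number

Suppose that $\nabla^2_{ij}f=0$ on non-edges and $\mu I\preceq\nabla^2f\preceq\kappa_0\mu I$. We show that the blocks of Lemma 7 remove an expected fraction $\Omega(\min\{1,S/\kappa_0\})$ of the error. Our hard instances have $\kappa_0\le1+2\kappa$. So the iteration bounds of Theorem 10 also hold over all problems with usual condition number at most $1+2\kappa$.

Lattices have bounded degree, so only kinds (b) and (c) need an argument. Let $e=x^*-x$ and $\Delta=F(x)-F(x^*)$, so that $\Delta\ge\frac\mu2\|e\|^2$.

**Indicator weights.** Suppose that $\theta$ is the indicator of a block that misses each vertex with probability exactly $\epsilon$. This covers kind (c) and the colourings used for small $k$. For $0<s\le1$, the descent lemma at $x+se$ and convexity give
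$$\mathbb Ef(x+s\theta\circ e)\le f(x+se)-\epsilon s\langle\nabla f(x+se),e\rangle+\epsilon s^2\kappa_0\Delta\le f\big(x+(1-\epsilon)se\big)+\epsilon s^2\kappa_0\Delta.$$
By convexity of $f$ and the $g_i$, the expected decrease in $F$ is at least $(s(1-\epsilon)-\epsilon s^2\kappa_0)\Delta$. We take $s=\min\{1,(1-\epsilon)/(2\epsilon\kappa_0)\}$, which gives a decrease of at least $s(1-\epsilon)\Delta/2$.

**Layered weights.** For kind (b), let $\vartheta=s\theta$. Then $|\vartheta_i-\vartheta_j|\le h:=8s/r$ on edges. Along the path $\gamma(t)=x+te$ with stopping times $\vartheta$, the right side of (4) equals $-\int_0^1u(t)^T\bar H(t)v(t)\,dt$. Here $\bar H(t)$ is an average of Hessians, and
$$u_i(t)=e_i\,\mathbf 1\{t<\vartheta_i<t+h\},\qquad v_j(t)=e_j\,(t-\vartheta_j)\,\mathbf 1\{t-h<\vartheta_j<t\}.$$
The restrictions involving $h$ are valid because only edges contribute. We have $\int\|u\|^2\le h\|e\|^2$ and $\int\|v\|^2\le h^3\|e\|^2$. So this remainder is at most $\kappa_0\mu h^2\|e\|^2\le2\kappa_0h^2\Delta$.

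All the $\vartheta_i$ have the same distribution, with mean at least $s/2$. Hence
$$\mathbb E\sum_i\int_0^{\vartheta_i}a_i=\mathbb Ef(x+\vartheta_1e)-f(x).$$
By convexity, the expected decrease in $F$ is at least $(s/2-128\kappa_0s^2/r^2)\Delta$. Taking $s=\min\{1,r^2/(512\kappa_0)\}$ gives a decrease of at least $s\Delta/4$. ∎
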